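# Energy Minimization in Function Space Can Approximately Sample Its Own Gibbs Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based operator (EBO) uses one energy for two purposes. The energy defines a density with respect to a Gaussian reference $\mu_0$, and it generates functions by deterministic descent from a sample of $\mu_0$. We determine how well one energy can do both. Fix a context, a nondegenerate Gaussian reference on an infinite-dimensional function space, a continuous energy $V$ and a law $\nu\ll\mu_0$. Among energies that approximate $V$ arbitrarily well on compact sets, the infimal total variation error with which stable descent generates $\nu$ is exactly $\sup_t[\mu_0(V\le t)-\nu(V\le t)]$. This number vanishes for the Gibbs measure of $V$, so one EBO can approximate that measure both as a density and as a sampler. If $V$ is a smooth function of finitely many moments with almost everywhere nonzero gradient, then $O(1/\varepsilon)$ steps suffice for energy error $\varepsilon$, on a fixed compact set and at fixed sampling accuracy. This order is optimal already for a Gaussian posterior with one observation. In finite dimension the error formula is false.

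## 1 Introduction

Energy-based operators, introduced by Nam et al. [1], assign a scalar energy $\Psi$ to each function. The energy defines the Gibbs measure $e^{-\Psi}\mu_0/Z$, and its values serve as anomaly scores. Predictions come from energy minimization (EM), which draws a function from $\mu_0$ and takes gradient steps preconditioned by the covariance of $\mu_0$.

The approximation theory of [1] covers the first use. EBOs approximate every continuous energy on compact sets (Theorem 4.2 there), and their Gibbs measures converge under a domination hypothesis (Corollary 4.3 there). Remark B.21 of [1] cautions that EM is not an exact sampler for these measures, and explains that a Langevin sampler needs both noise and an additional drift. This leaves open how far the two uses of the energy can be reconciled without changing the algorithm.

We find that they are linked by only one constraint: descent cannot raise the energy. Since $\mu_0$ is both the initial law and the reference measure, every Gibbs measure meets this constraint. For a fixed context and a nondegenerate Gaussian reference, we prove the following.

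- **The optimal error.** In infinite dimension, we compute the infimal sampling error compatible with any continuous energy, for any target $\nu\ll\mu_0$. It is zero for the Gibbs measure, with no convexity assumption.
- **The optimal number of steps.** For smooth energies of finitely many moments with almost everywhere nonzero gradient, energy error $\varepsilon$ costs $O(1/\varepsilon)$ steps, once the compact set and the sampling accuracy are fixed. A Gaussian example requires $\Omega(1/\varepsilon)$ steps.
- **The role of function space.** In every finite dimension there are Gibbs measures for which the sampling error stays close to one, for any number of steps.

## 2 Calibrated Energy Minimization

We fix the context and omit it from the notation. As in [1], $\mathcal H$ is a separable Hilbert space of functions on a bounded domain, continuously embedded in the continuous functions. It is infinite-dimensional except in Proposition 4.5. The reference is $\mu_0=\mathcal N(0,C)$, with $C$ injective and trace-class. We write $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

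### 2.1 Energies and Gibbs Measures

If $Z=\int e^{-V}d\mu_0<\infty$, the Gibbs measure of $V$ is $\nu_V=Z^{-1}e^{-V}\mu_0$.

A *moment* is a functional $u\mapsto\int\langle\xi(y),u(y)\rangle\,dy$ with $\xi$ smooth. An energy is *cylindrical* if it is a $C^\infty$ function of finitely many moments. By Lemma B.25 of [1], one EBO layer passes any finite list of moments to the energy head, which Definition B.5 there allows to be any continuous function. Hence every cylindrical energy is an EBO.

### 2.2 Inference by Energy Minimization

EM is the iteration

$$u_0\sim\mu_0,\qquad u_{k+1}=u_k-hC\nabla\Psi(u_k),\qquad 0\le k<K.\tag{1}$$

We write $\mu_K$ for the law of $u_K$.

**Definition 2.1 (Stable scheme).** A triple $(\Psi,h,K)$ with $h>0$ and $K\ge1$ is *stable* if $\nabla\Psi$ is $L$-Lipschitz and $hL\|C\|\le1$.

This lies within the step-size range of Proposition B.18 of [1]. For $0\le t\le h$, Taylor's inequality gives

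$$\Psi\big(u-tC\nabla\Psi(u)\big)\le\Psi(u)-\tfrac t2\|C^{1/2}\nabla\Psi(u)\|^2.\tag{2}$$

### 2.3 Calibration and the Order Defect

**Definition 2.2 (Calibration).** For a compact set $\mathcal K\subset\mathcal H$, an energy $\Psi$ is *$(\mathcal K,\varepsilon)$-calibrated to $V$* if $\sup_{\mathcal K}|\Psi-V|\le\varepsilon$.

This is the notion of approximation in Theorem 4.2 of [1].

**Definition 2.3 (Order defect).** For a probability measure $\nu$,

$$\Delta(V,\nu)=\sup_{t\in\mathbb R}\big[\mu_0(V\le t)-\nu(V\le t)\big].$$

The defect is nonnegative. It vanishes exactly when $V$ is stochastically no larger under $\nu$ than under $\mu_0$.

## 3 Related Works

**Energies as samplers and densities.** Nijkamp et al. [2] observed that short-run Langevin chains can generate good samples although the learned Gibbs measure models the data poorly. Equilibrium Matching [3] generates by descent on a time-independent landscape. Energy Matching [4] seeks both transport and a density from one potential, and uses noise near the data for the latter. Wang, Xue and Dixon [5] show that the Gibbs density is not stationary for the deterministic flow. Our results concern a finite stopping time and are consistent with theirs. We know of no earlier characterization of the sample laws compatible with a prescribed energy.

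**Autonomous transport.** De Nitti and Fernández-Real [6] transport measures by autonomous vector fields, without prescribing a potential. Using an extra coordinate as a clock is a standard device, employed for generation in [7]. Here the clock must itself end with its Gaussian law, and the potential that drives it must stay close to $V$.

**Oscillating energies.** The theory of wiggly energies [8, 9] shows that uniformly small perturbations can change a gradient flow macroscopically. Alberti's Lusin theorem [10] prescribes a gradient outside a set of small measure. Our staircase perturbation borrows from both ideas. We align its steps with a conserved quantity, so that typical trajectories never cross them. This gives total variation control at the optimal order in the number of steps.

## 4 Theoretical Analysis

We state the results here and prove them in Appendix A.

### 4.1 Optimal Sampling Error

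**Theorem 4.1 (Optimal error under calibration).** *Let $V:\mathcal H\to\mathbb R$ be continuous and let $\nu\ll\mu_0$ be a probability measure.*

*(a) For every compact $\mathcal K$ and all $\varepsilon,\eta>0$, there is a stable scheme whose energy is an EBO, is $(\mathcal K,\varepsilon)$-calibrated to $V$, and satisfies*

$$\mathrm{TV}(\mu_K,\nu)\le\Delta(V,\nu)+\eta.$$

*(b) For every $\eta>0$ there are a compact $\mathcal K$ and $\varepsilon>0$ such that every stable scheme with an energy $(\mathcal K,\varepsilon)$-calibrated to $V$, of any architecture, satisfies*

$$\mathrm{TV}(\mu_K,\nu)\ge\Delta(V,\nu)-\eta.$$

Part (b) follows from descent. Part (a) says that there is no further obstruction, and in particular that energy barriers impose none.

**Corollary 4.2 (Sampling the Gibbs measure).** *Let $V$ be continuous with $\int e^{-V}d\mu_0<\infty$. For every compact $\mathcal K$ and $\varepsilon>0$, there is a stable scheme with an EBO energy $\Psi$ such that*

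$$\sup_{\mathcal K}|\Psi-V|\le\varepsilon,\qquad \mathrm{TV}(\nu_\Psi,\nu_V)\le\varepsilon,\qquad \mathrm{TV}(\mu_K,\nu_V)\le\varepsilon.$$

Compared with Corollary 4.3 of [1], this removes the domination hypothesis and adds the guarantee for the deterministic sampler.

### 4.2 Optimal Number of Steps

**Theorem 4.3 (Upper bound).** *Let $V$ be cylindrical with $\nabla V\ne0$ $\mu_0$-almost everywhere, let $\nu\ll\mu_0$ be a probability measure, let $\mathcal K$ be compact and let $\eta>0$. There is $A=A(V,\nu,C,\mathcal K,\eta)$ with the following property. For every $\varepsilon\in(0,1)$, some stable scheme with an EBO energy $\Psi$ satisfies*

$$\sup_{\mathcal K}|\Psi-V|\le\varepsilon,\qquad \mathrm{TV}(\mu_K,\nu)\le\Delta(V,\nu)+\eta,\qquad K\le A/\varepsilon.$$

*Moreover, $\Psi$ is bounded and $\Psi\ge\min(0,\inf V)-1$.*

The proof uses two Gaussian coordinates on which $V$ does not depend. Particles drift out of $\mathcal K$ along one of them, travel around a closed track on which the other coordinates are rearranged, and return to almost the same position on the track. Inside $\mathcal K$, we choose the driving potential so that its difference from $V$ is conserved along trajectories. Adding a staircase function of that difference restores calibration without disturbing most trajectories. The travel time does not depend on $\varepsilon$, and the Hessian is $O(1/\varepsilon)$.

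**Theorem 4.4 (Lower bound).** *Let $x_1$ be a moment with variance one under $\mu_0$, and let $V(u)=\frac12(x_1(u)-1)^2$. There are a compact $\mathcal K$ and $c>0$ such that, for every $\varepsilon>0$, every stable scheme with an energy $(\mathcal K,\varepsilon)$-calibrated to $V$ and $\mathrm{TV}(\mu_K,\nu_V)\le1/20$ has $K>c/\varepsilon$.*

Here $\nu_V$ is the posterior after one noisy observation of $x_1$. Theorem 4.3 applies to it with $\Delta=0$, so the least number of steps is $\Theta(1/\varepsilon)$. This cost comes entirely from calibration. For a suitable quadratic function of $x_1$, a fixed number of stable steps sends $x_1$ to $x_1/\sqrt2+1/2$ and samples $\nu_V$ exactly.

### 4.3 Finite Dimension

**Proposition 4.5 (Barriers on a fixed grid).** *Let $\mu_0$ be a centered nondegenerate Gaussian on $\mathbb R^n$ and let $\eta>0$. There are a bounded smooth $V$ and a compact $\mathcal K$ such that every stable scheme with an energy $(\mathcal K,1)$-calibrated to $V$ has $\mathrm{TV}(\mu_K,\nu_V)\ge1-\eta$.*

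A compact subset of $\mathbb R^n$ can enclose a well. A compact subset of function space cannot, and our construction uses this freedom.

## 5 Conclusion

In function space, the order defect is the only obstruction to combining a prescribed continuous energy with an absolutely continuous sample law. It vanishes for Gibbs measures. For the cylindrical energies of Theorem 4.3, the worst-case cost of calibration is of order $1/\varepsilon$ steps.

**Limitations.** The upper bounds are existence results for one context and the unmasked update. They do not show that training finds these energies. The head is a general smooth function, and we do not bound the size of a network that approximates it or the constant $A$. Sampling takes place at a chosen stopping time, and the trajectories leave the set on which the energy is calibrated.

## References

[1] Nam, H. C., Cheon, J., Shin, J. M. & Kwon, H. Energy-based operator learning in function space. *NeurIPS* (2026).

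[2] Nijkamp, E., Hill, M., Zhu, S.-C. & Wu, Y. N. Learning non-convergent non-persistent short-run MCMC toward energy-based model. *NeurIPS* (2019).

[3] Wang, R. & Du, Y. Equilibrium matching: Generative modeling with implicit energy-based models. arXiv:2510.02300 (2025).

[4] Balcerak, M. *et al.* Energy matching: Unifying flow matching and energy-based models for generative modeling. arXiv:2504.10612 (2025).

[5] Wang, Y., Xue, W. & Dixon, W. E. Energy generative modeling: A Lyapunov-based energy matching perspective. arXiv:2605.05530 (2026).

[6] De Nitti, N. & Fernández-Real, X. Optimal transport of measures via autonomous vector fields. Preprint (2024).

[7] Sprague, C. I., Elofsson, A. & Azizpour, H. Stable autonomous flow matching. arXiv:2402.05774 (2024).

[8] Abeyaratne, R., Chu, C. & James, R. D. Kinetics of materials with wiggly energies. *Philosophical Magazine A* **73**, 457–497 (1996).

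[9] Menon, G. Gradient systems with wiggly energies and related averaging problems. *Archive for Rational Mechanics and Analysis* **162**, 193–246 (2002).

[10] Alberti, G. A Lusin type theorem for gradients. *Journal of Functional Analysis* **100**, 110–118 (1991).

[11] Evans, L. C. *Partial Differential Equations*, 2nd edn (AMS, 2010).

## A Proofs

### A.1 Preliminaries and Notation

Take a countable family of moments that separates points, and orthonormalize it in $L^2(\mu_0)$, starting with any prescribed finite list. This gives moments $x_j(u)=\langle\xi_j,u\rangle$, $j\ge1$, which are independent standard Gaussians under $\mu_0$. They separate points and therefore generate the Borel $\sigma$-algebra.

**Lemma A.1 (Reduction to coordinates).** *Let $X=(x_1,\dots,x_D)$, $F\in C_c^\infty(\mathbb R^D)$ and $\Psi=F(X)$. Then $\nabla\Psi$ has Lipschitz constant at most $\|\nabla^2F\|_\infty\sum_{j\le D}\|\xi_j\|^2$, and (1) acts by $X\mapsto X-h\nabla F(X)$. If $d\nu/d\mu_0$ depends only on $X$, then $\mathrm{TV}(\mu_K,\nu)$ equals the distance between the two laws of $X$.*

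*Proof.* We have $\nabla\Psi=\sum_j\partial_jF(X)\xi_j$ and $\langle\xi_i,C\xi_j\rangle=\delta_{ij}$, which give the first two claims. The remainder $u-\sum_{j\le D}x_j(u)C\xi_j$ is unchanged by (1). Under $\mu_0$ it is uncorrelated with $X$, hence independent of it. It is therefore independent of $X$, with the same law, under both $\mu_K$ and $\nu$. ∎

**Lemma A.2 (A conserved difference).** *Let $V$ be smooth near $\bar x\in\mathbb R^d$, with $\nabla V(\bar x)\ne0$. There is a function $\psi$, smooth in $(x,v)$ near $(\bar x,0)$, such that*

$$\langle\nabla_x\psi,\nabla V\rangle=1+v^2|\nabla_x\psi|^2.$$

*For fixed $v$, the functions $G(x,z)=-z+v\psi$ and $\theta=V(x)-vG$ satisfy $\langle\nabla G,\nabla\theta\rangle=0$.*

*Proof.* Treat $v$ as an additional variable, and prescribe $\psi=0$ on the hyperplane $\langle x-\bar x,\nabla V(\bar x)\rangle=0$. At $(\bar x,0)$, the values $\nabla_x\psi=\nabla V/|\nabla V|^2$ and $\partial_v\psi=0$ are compatible with the data and noncharacteristic. The method of characteristics gives a smooth local solution [11, §3.2]. Finally,

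$$\langle\nabla G,\nabla\theta\rangle=v\big(\langle\nabla_x\psi,\nabla V\rangle-v^2|\nabla_x\psi|^2-1\big)=0.\qquad∎$$

**Lemma A.3 (Moving boxes).** *Let $d\ge2$. Let $(A_\alpha)$ and $(B_\alpha)$ be two finite families, each consisting of disjoint closed axis-parallel boxes in $\mathbb R^d$. There are smooth functions $\phi_\alpha(x,t)$, vanishing for $t\notin(0,1)$, such that the flow $\dot x=-\nabla_x\phi_\alpha$ carries $A_\alpha$ through boxes $A_\alpha(t)$ that are disjoint for each $t$. Its time-one map is an affine bijection $a_\alpha:A_\alpha\to B_\alpha$.*

*Proof.* The space of configurations of finitely many distinct labelled points in $\mathbb R^d$ is connected. So we can shrink the boxes, move their centers without collisions, and expand them to the $B_\alpha$. Write the result as $A_\alpha(t)=m(t)+D(t)[-1,1]^d$, where $D$ is positive diagonal and $m,D$ are smooth and constant outside $(0,1)$. Take

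$$\phi_\alpha=-\langle\dot m,x\rangle-\tfrac12\langle\dot DD^{-1}(x-m),x-m\rangle.\qquad∎$$

### A.2 Proof of Theorem 4.3

We may assume that $\eta$ is small. It suffices to obtain error $\Delta+O(\eta)$, with an absolute implied constant, for all sufficiently small $\varepsilon$. Larger $\varepsilon$ are then covered by increasing $A$. The parameters $\delta,R,\ell,\Lambda,v$ below are chosen in this order, and none depends on $\varepsilon$.

**Step 1: A strictly descending transport plan.** Changing $\nu$ by $\eta$ in total variation changes $\Delta$ by at most $\eta$. By martingale convergence and approximation in $L^1$, we may thus assume that $V$ and $d\nu/d\mu_0$ depend only on $x=(x_1,\dots,x_d)$, where $d\ge2$, and that the density is continuous and positive. We also write $\mu_0,\nu$ for the laws of $x$, and $p_0,p_1$ for their Lebesgue densities.

Since $\nabla V\ne0$ almost everywhere, $V$ has continuous distribution functions under both measures. Choose $\delta\in(0,1)$ with

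$$\mu_0(V\le t)\le\nu(V\le t-4\delta)+\Delta+\eta\qquad\text{for all }t.$$

Match the $q$-quantile of $V$ under $\mu_0$ with its $(q-\Delta-\eta)$-quantile under $\nu$, for $q>\Delta+\eta$, and draw $x,x'$ from the conditional laws given these values. This defines a measure $\pi$ on pairs with mass at least $1-\Delta-\eta$. Its marginals are at most $\mu_0$ and $\nu$, and $V(x')\le V(x)-4\delta$ holds $\pi$-almost everywhere.

Choose finitely many disjoint closed cubes $Q_i\subset\{\nabla V\ne0\}$ that cover all but $\eta$ of each measure. Take them so small that:

- Lemma A.2 supplies a function $\psi_i$ near $Q_i$ for all small $v$;
- $V$ oscillates by at most $\delta$ on $Q_i$;
- $p_0$ and $p_1$ vary by a factor of at most $1+\eta$ on $Q_i$.

Put $c_i^-=\min_{Q_i}V-\delta/4$ and $c_i^+=\max_{Q_i}V+\delta/4$. Let $\alpha=(i,j)$ range over the pairs with $\pi_\alpha:=\pi(Q_i\times Q_j)>0$. For these pairs,

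$$c_i^--c_j^+\ge3\delta/2.\tag{3}$$

Slice the cubes and shrink the slices slightly. This gives disjoint closed boxes $A_\alpha\subset\operatorname{int}Q_i$, and disjoint closed boxes $B_\alpha\subset\operatorname{int}Q_j$, with

$$\frac{|A_\alpha|}{|Q_i|}=\frac{(1-\eta)\pi_\alpha}{\mu_0(Q_i)},\qquad \frac{|B_\alpha|}{|Q_j|}=\frac{(1-\eta)\pi_\alpha}{\nu(Q_j)}.$$

Apply Lemma A.3 to these boxes. Since $\det a_\alpha=|B_\alpha|/|A_\alpha|$,

$$\sum_\alpha\mu_0(A_\alpha)\ge1-\Delta-O(\eta),\qquad \frac{p_0(x)}{\det a_\alpha}\le(1+\eta)^2p_1(x')\quad(x\in Q_i,\ x'\in Q_j).\tag{4}$$

Fix $\kappa>0$ such that the $\kappa$-neighborhoods of the boxes $A_\alpha(t)$ are disjoint for each $t$, and lie in $\operatorname{int}Q_i$ at $t=0$ and in $\operatorname{int}Q_j$ at $t=1$.

**Step 2: The track.** Put $z=x_{d+1}$, $w=x_{d+2}$ and $X=(x,z,w)$. Choose $R\ge2$ with $X(\mathcal K)\subset[-R,R]^{d+2}$ and $\mu_0(|z|>R-1)\le\eta$. Set $\ell=\eta/(100R)$.

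In the $(z,w)$-plane, take a smooth convex closed curve made of two parallel segments of length $\Lambda>2R+4$ and two bends, with curvature at most $1/(4R+4)$. One segment is $\{w=0,\ |z|\le\Lambda/2\}$. Let $P$ be the length of the curve.

The strip of half-width $R+1$ around the curve has coordinates $(\tau,n)$, given by arclength and normal offset, which equal $(z,w)$ along this segment. Its metric is $J^2d\tau^2+dn^2$, where $3/4\le J\le5/4$ and $J=1$ on both segments. We unroll the strip and let $\tau$ run from $-R-1$ to $P+R+1$. Let $[\tau_0,\tau_0+\Lambda]$ be the opposite segment, and write $t=(\tau-\tau_0)/\Lambda$.

Let $\zeta$ be a smooth cutoff that equals one on $[-R-1,R+1]$ and is supported in $(-R-2,R+2)$. For $x$ within $\kappa$ of $A_\alpha(t)$, define

$$G_\alpha(x,\tau)=-\tau+v\zeta(\tau)\psi_i(x)+v\zeta(\tau-P)\psi_j(x)+\Lambda^{-1}\phi_\alpha(x,t).$$

On the bends, $G_\alpha=-\tau$. Hence the gradient lines of $G_\alpha$ keep $n$ constant and satisfy $dx/d\tau=\nabla_xG_\alpha/\partial_\tau G_\alpha$ throughout. On the opposite segment this equation is

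$$\frac{dx}{dt}=-\frac{\nabla_x\phi_\alpha}{1-\Lambda^{-2}\partial_t\phi_\alpha}.$$

Elsewhere, its right side is $O(v)$ in $C^1$ and is supported on two intervals of bounded length.

For $z,z'\in[-R,R]$, let $M_{z,z'}$ send the value of $x$ at $\tau=z$ to its value at $\tau=P+z'$ on the same line. By smooth dependence on parameters, $M_{z,z'}\to a_\alpha$ in $C^1(A_\alpha)$ as $\Lambda\to\infty$ and $v\to0$, uniformly in $z,z'$. Take $\Lambda$ large and then $v>0$ small. Lines starting in $A_\alpha$ then stay within $\kappa/2$ of $A_\alpha(t)$, and

$$|G_\alpha+\tau|<\ell,\qquad \partial_\tau G_\alpha\le-\tfrac12,\qquad \det DM_{z,z'}\ge\frac{\det a_\alpha}{1+\eta}.\tag{5}$$

We also require $v|\psi_i|<\ell$ on $Q_i$, and we decrease $v$ further where indicated below.

**Step 3: The energy.** Let $S$ be smooth and nondecreasing, with $S(r+1)=S(r)+1$ and $S(r)=0$ for $|r|\le\frac12-\eta$. Put $S_\varepsilon(r)=\varepsilon S(r/\varepsilon)$. Then $|S_\varepsilon(r)-r|\le\varepsilon$, the derivative $S_\varepsilon'$ is bounded uniformly in $\varepsilon$, and $S_\varepsilon''=O(1/\varepsilon)$.

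Let $\beta$ be smooth and nondecreasing, equal to zero below $R+\ell$ and to one above $R+2\ell$. Set

$$b_i(r,c)=c+\beta(r)(c_i^+-c)-\beta(-r)(c-c_i^-).$$

For $c\in[c_i^-,c_i^+]$, this is nondecreasing in $r$.

*Column $i$* is the set where $x\in\operatorname{int}Q_i$, $|z|<R+4\ell$ and $|w|<R+1$. On it, define

$$G_i=-z+v\psi_i(x),\qquad \theta_i=V(x)-vG_i,\qquad F_0=vG_i+b_i\big(G_i,S_\varepsilon(\theta_i)\big).$$

For small $v$ and $\varepsilon$, we have $S_\varepsilon(\theta_i)\in[c_i^-,c_i^+]$.

*Pipe $\alpha$* is the set where $R+3\ell<\tau<P-R-3\ell$, $|n|<R+1$ and $\operatorname{dist}(x,A_\alpha(t))<\kappa$. On it, define $F_0=f_\alpha(G_\alpha)$. Here $f_\alpha$ is smooth, $f_\alpha'\ge v$ everywhere, and

$$f_\alpha(r)=vr+c_i^-\quad(r\ge-R-5\ell),\qquad f_\alpha(r)=v(r+P)+c_j^+\quad(r+P\le R+5\ell),$$

$$f_\alpha'(r)\ge\frac{\delta}{2P}\qquad(-P+R+6\ell\le r\le-R-6\ell).$$

By (3), such a function exists when $v$ is small.

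The columns are disjoint from each other, and so are the pipes. Pipe $\alpha$ meets only columns $i$ and $j$. On these overlaps, both definitions give $vG_i+c_i^-$ and $vG_j+c_j^+$, respectively. Thus $F_0$ is smooth on the union.

Call $X$ a *start* if $X\in A_\alpha\times[-R+1,R-1]\times[-R,R]$ for some $\alpha$. The gradient lines of the $G_\alpha$ from the starts up to $\tau=P+R$ form a compact subset of the union of columns and pipes. Let $\chi$ be a smooth cutoff, compactly supported in the union and equal to one near this subset. Let $\chi_0$ be a smooth compactly supported cutoff that equals one on $[-R,R]^{d+2}$. Both take values in $[0,1]$ and are independent of $\varepsilon$. Define

$$F=\chi F_0+(1-\chi)\chi_0V,\qquad \Psi=F(X).$$

The cube $[-R,R]^{d+2}$ meets no pipe. Within this cube, each column has $|G_i|\le R+\ell$, so

$$F_0-V=S_\varepsilon(\theta_i)-\theta_i.$$

Hence $\Psi$ is $(\mathcal K,\varepsilon)$-calibrated to $V$. Only $S_\varepsilon$ depends on $\varepsilon$, so $\|\nabla^2F\|_\infty=O(1/\varepsilon)$. Finally, $F_0\ge\min_ic_i^--v(R+1)\ge\inf V-1$ for small $v$, which gives the stated lower bound on $\Psi$.

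**Step 4: The gradient flow.** The line from a start passes first through column $i$ and later through column $j$. By Lemma A.2, $\theta_i$ is constant on the first passage and $\theta_j$ is constant on the second. Call the start *good* if both constants are within $(\frac12-2\eta)\varepsilon$ of $\varepsilon\mathbb Z$.

As functions of the start, the two constants do not depend on $\varepsilon$, and they have absolutely continuous laws. Indeed, for fixed $z$ they equal

$$(V-v^2\psi_i)(x)+vz\qquad\text{and}\qquad(V-v^2\psi_j)\big(M_{z,0}(x)\big),$$

and both have nonzero gradient in $x$ when $v$ is small. An absolutely continuous random variable divided by $\varepsilon$ becomes uniform modulo one as $\varepsilon\to0$, by the Riemann–Lebesgue lemma. Together with (4), this shows that for small $\varepsilon$

$$\mu_0(\text{good starts})\ge1-\Delta-O(\eta).\tag{6}$$

Near the line of a good start, $S_\varepsilon(\theta_i)$ and $S_\varepsilon(\theta_j)$ are constants $c$ and $c'$ on the two passages. There, on the unrolled strip,

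$$F=g_{c,c'}(G_\alpha),\qquad g_{c,c'}'\ge v.\tag{7}$$

The function $g_{c,c'}(r)$ is obtained by joining $vr+b_i(r,c)$, $f_\alpha(r)$ and $v(r+P)+b_j(r+P,c')$. These functions form a smooth family over the compact set $[c_i^-,c_i^+]\times[c_j^-,c_j^+]$, and the family does not depend on $\varepsilon$.

The gradient flow of (7) follows the lines of $G_\alpha$. On both passages, $\dot z=v$ while $|z|\le R$. By (5), $\dot\tau\ge g_{c,c'}'/4$ everywhere. The time $t_{\rm out}$ needed to go from $\tau=R$ to $\tau=P-R$ therefore satisfies

$$v\,t_{\rm out}\le56\ell+8P^2v/\delta\le60\ell$$

for small $v$. The first term accounts for the two intervals of length $7\ell$ at the ends, and the second for the rest.

Set $T=2R/v$, and let $\Phi$ be the time-$T$ flow of (7) with $c,c'$ held fixed. Then

$$\Phi(x,z,w)=\big(M_{z,z'}(x),z',w\big),\qquad z'=z-v\,t_{\rm out}\in[z-60\ell,z].$$

The differential $D\Phi$ maps the velocity at the start to the velocity at the end. Modulo these velocities, it acts as the differential of $(x,w)\mapsto(M_{z,z'}(x),w)$ with $z,z'$ fixed. Both velocities have $z$-component $v$, so

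$$\det D\Phi=\det DM_{z,z'}.$$

The endpoint has its $x$-component in $\operatorname{int}Q_j$. The shift from $z$ to $z'$ changes the Gaussian density by a factor of at most $e^{60\ell R}=1+O(\eta)$. Write $\bar p_0,\bar p_1$ for the densities of $X$ under $\mu_0,\nu$. By (4) and (5), every good start satisfies

$$\frac{\bar p_0(X)}{\det D\Phi(X)}\le(1+O(\eta))\,\bar p_1(\Phi(X)).\tag{8}$$

**Step 5: Discrete steps.** Take $K=\lceil A_0/\varepsilon\rceil$ and $h=T/K$. For large $A_0$, independent of $\varepsilon$, the scheme is stable by Lemma A.1, and $h\|\nabla^2F\|_\infty<1$. Its $K$-step map $\Phi_K$ is then a diffeomorphism of $\mathbb R^{d+2}$.

The unrolled strip is locally isometric to the plane, so gradient steps for (7) are well defined on it. Apply the standard error bound for Euler's method to the flow of (7) and its variational equation. Up to time $T$, the iterates and their differentials are within $Bh$ of those of the flow. The constant $B$ is independent of $c,c'$ and $\varepsilon$, because the family is compact.

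Increase $A_0$ so that this error changes $\theta_i$ and $\theta_j$ by less than $\eta\varepsilon$. For a good start and small $\varepsilon$, the iterates then remain in the open region where (7) holds. By induction, gradient descent on $F$ agrees with gradient descent on (7), and so do their differentials. Thus (8) holds with $\Phi_K$ in place of $\Phi$ when $\varepsilon$ is small.

Let $\bar p_K$ be the density of the output. Since $\Phi_K$ is injective, (8) gives $\bar p_K\le(1+O(\eta))\bar p_1$ on the image of the good starts. By (6),

$$\int\min(\bar p_K,\bar p_1)\ge\frac{\mu_0(\text{good starts})}{1+O(\eta)}\ge1-\Delta-O(\eta).$$

Lemma A.1 now gives $\mathrm{TV}(\mu_K,\nu)\le\Delta+O(\eta)$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

**Lemma A.4 (Breaking ties).** *Let $V$ be continuous, $\nu\ll\mu_0$, $\mathcal K$ compact and $\varepsilon,\eta\in(0,1)$. There is a nonconstant polynomial $\tilde V$ in finitely many $x_j$ with*

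$$\sup_{\mathcal K}|\tilde V-V|\le2\varepsilon,\qquad \Delta(\tilde V,\nu)\le\Delta(V,\nu)+\eta.$$

*If $V\ge-m$, we can also require $\tilde V\ge-m-1$.*

*Proof.* Put $\rho=d\nu/d\mu_0$ and

$$W=\varepsilon\lfloor V/\varepsilon\rfloor+\frac{\varepsilon}{2+\rho},$$

so that $|W-V|\le\varepsilon$. We first claim that

$$\{W<t\}\subset B\subset\{W\le t\}\quad\Longrightarrow\quad(\mu_0-\nu)(B)\le\Delta(V,\nu).\tag{9}$$

Let $k=\lfloor t/\varepsilon\rfloor$ and $E=\{k\varepsilon\le V<(k+1)\varepsilon\}$. Then $B=\{V<k\varepsilon\}\cup B'$ with $B'\subset E$, and $\rho$ is at least as large on $B'$ as on $E\setminus B'$. So either $\rho\ge1$ on $B'$, or $\rho\le1$ on $E\setminus B'$. In the first case, $(\mu_0-\nu)(B)\le(\mu_0-\nu)(V<k\varepsilon)$. In the second, $(\mu_0-\nu)(B)\le(\mu_0-\nu)(V<(k+1)\varepsilon)$. Both bounds are at most $\Delta(V,\nu)$, which proves (9).

Choose continuous $g_n:\mathcal H\to[-\varepsilon,\varepsilon]$ converging to $W-V$ in $\mu_0$-probability, and compact sets $\mathcal K_n\supset\mathcal K$ with $\mu_0(\mathcal K_n)\to1$. By the Stone–Weierstrass theorem, there are nonconstant polynomials $V_n$ within $\varepsilon/n$ of $V+g_n$ on $\mathcal K_n$. If $V\ge-m$, take $V_n=q_n^2-m-1$, where the polynomial $q_n$ approximates $\sqrt{V+g_n+m+1}$. Then $V_n\to W$ in probability under both $\mu_0$ and $\nu$.

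Given any sequence $t_n$, pass to a subsequence with $t_n\to t\in[-\infty,\infty]$. If $t$ is finite, the set $\{V_n\le t_n\}$ differs from

$$\{W<t\}\cup\{W=t,\ V_n\le t_n\}$$

by a set whose measures tend to zero, and (9) applies. If $t$ is infinite, $(\mu_0-\nu)(V_n\le t_n)\to0$. Therefore $\limsup_n\Delta(V_n,\nu)\le\Delta(V,\nu)$, and we take $\tilde V=V_n$ for large $n$. ∎

**Proof of Theorem 4.1.** A nonconstant polynomial has nonzero gradient almost everywhere. So (a) follows by applying Theorem 4.3 to the polynomial of Lemma A.4, with tolerances $\varepsilon/3$ and $\eta/2$. If $V\ge-m$ with $m\ge0$, the resulting energy satisfies $\Psi\ge-m-2$.

For (b), choose a compact $\mathcal K$ whose complement has measure at most $\eta/4$ under both $\mu_0$ and $\nu$. Suppose that $u_0\in\mathcal K$ and $V(u_0)\le t$. By (2) and calibration, $u_K$ lies in $B=\mathcal K^c\cup\{V\le t+2\varepsilon\}$. Hence

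$$\mathrm{TV}(\mu_K,\nu)\ge\mu_K(B)-\nu(B)\ge\mu_0(V\le t)-\nu(V\le t+2\varepsilon)-\eta/2.$$

Choose $t$ nearly attaining the supremum in Definition 2.3, and then choose $\varepsilon$ small by right continuity. ∎

**Proof of Corollary 4.2.** Every Gibbs measure has $\Delta(V,\nu_V)=0$. Indeed, for each $t$, its density is either at least one on $\{V\le t\}$ or at most one on $\{V>t\}$.

Choose $m\ge0$ so large that $V_m=\max(V,-m)$ equals $V$ on $\mathcal K$ and $\mathrm{TV}(\nu_{V_m},\nu_V)\le\varepsilon/2$. Apply Theorem 4.1(a) to $(V_m,\nu_{V_m})$, on compact sets containing $\mathcal K$ whose measures tend to one, with tolerances tending to zero. The resulting energies satisfy $\Psi_n\ge-m-2$ and converge to $V_m$ in probability. By bounded convergence, $e^{-\Psi_n}\to e^{-V_m}$ in $L^1(\mu_0)$. So both their Gibbs measures and their output laws converge to $\nu_{V_m}$ in total variation. Take $n$ large. ∎

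### A.4 Lower Bounds

**Proof of Theorem 4.4.** Write $y=x_1-1$ and $\delta=1/20$. Under $\mu_0$ we have $y\sim\mathcal N(-1,1)$, and under $\nu_V$ we have $y\sim\mathcal N(-\frac12,\frac12)$. Thus

$$\mu_0(y>0)<0.159,\qquad \nu_V(y>\delta)>0.218.$$

Choose a compact $\mathcal K_0$ whose complement has measure at most $0.004$ under both laws. Put $Y=\max_{\mathcal K_0}|y|$ and

$$\mathcal K=\mathcal K_0+C^{1/2}\{s:\|s\|\le2Y+2\}.$$

This set is compact because $C^{1/2}$ is a compact operator. Fix $T_0>0$ with $Ye^{-T_0}\le\delta/4$.

Suppose that a stable calibrated scheme has $K\varepsilon\le c$, so that also $\varepsilon\le c$. We show that, for $c$ small enough depending only on $Y$ and $T_0$,

$$u_0\in\mathcal K_0,\quad y(u_0)\le0,\quad u_K\in\mathcal K_0\quad\Longrightarrow\quad y(u_K)\le\delta.\tag{10}$$

The set $B=\mathcal K_0\cap\{y>\delta\}$ then has $\mu_K(B)<0.163$ and $\nu_V(B)>0.214$. So $\mathrm{TV}(\mu_K,\nu_V)>1/20$, which proves the theorem.

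**Step 1: The gradient error.** Fix $u_0$ as in (10), put $y_0=y(u_0)$, and write $u=u_0+C^{1/2}s$. In the variable $s$, iteration (1) is ordinary gradient descent from zero, on a function whose gradient is $(1/h)$-Lipschitz. Also $V=\frac12(y_0+\langle e,s\rangle)^2$, where $e=C^{1/2}\xi_1$ is a unit vector. The difference $E=\Psi-V$ satisfies $|E|\le\varepsilon$ for $\|s\|\le2Y+2$.

The second difference of $\Psi$ at $s=0,\pm e$ gives $1/h\ge1-4\varepsilon$. For small $c$, it follows that $h\le1+8\varepsilon\le2$, and $\nabla_sE$ is $(3/h)$-Lipschitz. Apply Taylor's inequality along a displacement of length $r=\sqrt{\varepsilon h}\le1$. This is the usual Landau interpolation argument, and it gives

$$\|\nabla_sE\|\le\frac{2\varepsilon}{r}+\frac{3r}{2h}\le4\sqrt{\varepsilon/h}\qquad(\|s\|\le2Y+1).$$

**Step 2: Comparison with descent on $V$.** Descent on $V$ has iterates $\bar s_k=((1-h)^k-1)y_0e$, of norm at most $2Y$, and its update is nonexpansive. Let $k_*=\min(K,\lceil T_0/h\rceil)$, so that $k_*h\le T_0+2$. By induction, for $k\le k_*$ and small $c$,

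$$\|s_k-\bar s_k\|\le4k\sqrt{\varepsilon h}\le4\sqrt{\varepsilon K(T_0+2)}\le\delta/4.$$

This bound keeps the iterates in the region of Step 1, which justifies the induction. In particular,

$$\big|y(u_{k_*})-(1-h)^{k_*}y_0\big|\le\delta/4.$$

If $h>1$, then $|(1-h)^{k_*}y_0|\le8\varepsilon Y\le\delta/4$. If $h\le1$, then $(1-h)^{k_*}y_0\le0$, and its modulus is at most $\delta/4$ when $k_*<K$.

So if $k_*=K$, we have $y(u_K)\le\delta/2$. If $k_*<K$, we have $|y(u_{k_*})|\le\delta/2$ and $u_{k_*}\in\mathcal K$. For $u_K\in\mathcal K_0$, descent and calibration then give

$$V(u_K)\le V(u_{k_*})+2\varepsilon\le\delta^2/8+2\varepsilon<\delta^2/2.$$

This proves (10) in both cases. ∎

**Proof of Proposition 4.5.** Choose $r$ with $\mu_0(|u|\le r)\ge1-\eta/2$, and let $\mathcal K=\{|u|\le r+1\}$. Take a bounded smooth $V$ that is nonnegative on $\mathcal K$ and satisfies

$$V=0\ \text{ for }|u|\le r,\qquad V=3\ \text{ for }|u|=r+1,\qquad V=-m\ \text{ for }|u|\ge r+2.$$

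For large $m$, we have $\nu_V(\mathcal K)\le\eta/2$.

A $(\mathcal K,1)$-calibrated energy is at most $1$ on $\{|u|\le r\}$ and at least $2$ on $\partial\mathcal K$. By (2), the energy along the entire polygonal path of the iterates is at most its initial value. A path starting in $\{|u|\le r\}$ therefore never leaves $\mathcal K$. Hence $\mu_K(\mathcal K)\ge1-\eta/2$ for every $K$, and $\mathrm{TV}(\mu_K,\nu_V)\ge1-\eta$. ∎
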